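# How Small Can the Linear Program for Metric Differential Privacy Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a metric space with $n$ elements, an optimal mechanism under metric differential privacy (mDP) solves a linear program (LP) with $O(n^3)$ constraints. Smaller LPs have been obtained by weakening the privacy guarantee or by giving up optimality. We ask whether these sacrifices are necessary when the LP may have arbitrary auxiliary variables and equality constraints.

We show that, below about $n^{2.5}$ constraints, they are. For each privacy budget $\epsilon$ we give explicit metric spaces with the following property. For every $s\in[1,2]$, the smallest LP that matches the optimal $\epsilon$-private cost for all nonnegative cost functions, while guaranteeing $s\epsilon$-privacy, has $n^{3-s/2}$ inequalities up to logarithmic factors. Allowing the cost to be $K$ times optimal saves at most a factor $K$, down to quadratic size. For the usual distance loss, exact optimality under every prior requires $\Omega(n^{2.5}/\log^3 n)$ inequalities, even in Euclidean space.

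## 1 INTRODUCTION

Metric differential privacy [Chatzikokolakis et al., 2013] requires nearby inputs to have similar output distributions. The requirement is linear in the transition probabilities, so the best mechanism for a linear cost solves an LP [Bordenabe et al., 2014]. This LP has a cubic number of constraints, which limits it to small spaces.

Imola et al. [2022] compare two ways of shrinking it. The spanner LP of Bordenabe et al. has $O(n^{2.5})$ constraints and loses a factor 3 in the privacy parameter. Their own mechanism, ConstOPTMech, ties most transition probabilities to a weighted exponential mechanism. It has $O(n^2r)$ constraints for a neighborhood size $r$, and it comes with no optimality guarantee.

The comparison suggests a question. Could better equalities or better auxiliary variables give an LP of nearly quadratic size that loses little or nothing? Auxiliary variables sometimes do exactly this. If all distances are 1, the constraints $t_w\le M_{uw}\le e^\epsilon t_w$ on the transition matrix $M$ describe all private mechanisms with $O(n^2)$ inequalities.

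We show that the answer in general is no. Our contributions are the following.

(a) We prove a lower bound on the size of every LP that is approximately private and approximately optimal for all nonnegative costs (Theorem 1). In particular, losing a fixed factor $s<2$ in privacy and a constant factor in cost still leaves polynomially more than $n^2$ constraints.

(b) We give a matching construction (Proposition 1). Together, the two results determine the tradeoff between LP size and privacy on the incidence graph of a projective plane, for $\epsilon\ge\frac12\ln n$ and up to logarithmic factors (Corollary 1). Spanners do not attain this tradeoff.

(c) We prove that $\Omega(n^{2.5}/\log^3n)$ inequalities are needed even if the LP only has to optimize expected distance, provided it does so exactly for every prior (Theorem 2). This holds for every $\epsilon$ and for Euclidean metrics.

**Related Work in Metric DP.** Later approaches to scalability use anchors [Liu and Qiu, 2025], interpolation [Qiu, 2026], and extension of a mechanism from a subset [Liu and Qiu, 2026]. Each constructs a particular smaller program. The packing bounds of Imola et al. [2022] and Boedihardjo et al. [2024] limit the loss of a mechanism, but they do not limit the size of the program that finds it. For the number of constraints, we know of no earlier bound beyond the quadratic one given by counting dimensions.

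**Related Work in Extended Formulations.** Our model, and the passage from an LP to a nonnegative factorization, are due to Yannakakis [1991]. Braun et al. [2015] developed the approximate version. The closest earlier work is by Aprile et al. [2017], who prove an $\Omega(n\log n)$ bound for exact formulations of the stable set polytope of a projective plane's incidence graph. Our test mechanisms are modeled on their special stable sets. Their proof bounds rectangle covers, so it needs constraints that are exactly tight. An approximately private LP need not make any of the relevant constraints tight, and we use a spectral argument instead.

Graphs without 4-cycles are a classical source of lower bounds for monotone circuits [Nechiporuk, 1969]. Bounding rank through the trace is also standard [Alon, 2009]. LP size does not add over general Cartesian products [Liu, 2026], but it does when a factor is a pyramid [Tiwary et al., 2017]. Our Lemma 3 is an additivity statement of the latter kind.

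## 2 TECHNICAL PRELIMINARIES

Let $(\mathcal W,d)$ be a metric space with $n$ elements, and let $\rho$ be its smallest nonzero distance.

### 2.1 PRIVACY AND LOSS

A mechanism is a row-stochastic matrix $M$, where $M_{uw}$ is the probability of output $w$ on input $u$. It is *$\epsilon$-private*, for $\epsilon>0$, if

$$M_{uw}\le e^{\epsilon d(u,v)}M_{vw}\qquad\forall u,v,w\in\mathcal W.\tag{1}$$

We write $\mathcal D_\epsilon$ for the polytope of these mechanisms. It depends only on the product $\epsilon d$. A space that is hard for one value of $\epsilon$ can therefore be rescaled to be hard for any other.

A *cost* is a nonnegative matrix $C$, and $M$ pays $\langle C,M\rangle=\sum_{u,w}C_{uw}M_{uw}$. This covers every combination of a prior with a task-specific loss. The *distance loss* at $u$ is $\mathcal L(M,u)=\sum_w d(u,w)M_{uw}$.

### 2.2 LINEAR PROGRAMS FOR MDP

**Definition 1 (Formulation).** *A formulation of size $R$ is a nonempty polyhedron $F$, described by $R$ linear inequalities and any number of linear equalities, together with an affine map $y\mapsto M(y)$ into the $n\times n$ matrices. We write $Q=\{M(y):y\in F\}$. For $s,K\ge1$:*

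- *The formulation has **stretch** $s$ if every $M\in Q$ is nonnegative, has row sums at least 1, and satisfies (1) with $s\epsilon$ in place of $\epsilon$.*
- *It is **$K$-accurate** if $\min_{M\in Q}\langle C,M\rangle\le K\min_{M\in\mathcal D_\epsilon}\langle C,M\rangle$ for every cost $C$.*

Sign constraints count toward the size. Variables, equalities and construction time are free. The formulation may depend arbitrarily on $(\mathcal W,d,\epsilon)$, but it must be fixed before the objective is chosen. Some such condition is necessary, because the optimum for a single objective can be written down with equalities alone.

We allow row sums above 1 in order to include the relaxed LP of Imola et al. Their final normalization step is nonlinear, and our bounds concern the LP solution before that step.

## 3 TRADING PRIVACY FOR SIZE

A spanner removes a privacy constraint when other constraints nearly imply it. One can instead add several constraints together. Since all variables are nonnegative, the sum still implies a weaker form of each summand.

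Suppose $d$ is the shortest-path metric of a graph $H$ on $\mathcal W$, in which each edge $uv$ has length $d(u,v)$. The complete graph always qualifies. Let $b=\lfloor e^{(s-1)\epsilon\rho}\rfloor$, and split the neighbors of each $v$ into $\lceil\deg(v)/b\rceil$ groups of size at most $b$. The *grouped LP* requires $M$ to be stochastic and

$$\sum_{u\in S}e^{-\epsilon d(u,v)}M_{uw}\le |S|\,M_{vw}\qquad\text{for all }v,w\text{ and every group }S\text{ of }v.\tag{2}$$

**Proposition 1.** *If $H$ has $e_H$ edges, the grouped LP is 1-accurate, has stretch $s$, and has size at most $2n^2+4ne_He^{-(s-1)\epsilon\rho}$.*

Grouping reduces the number of constraints, although the number of nonzero coefficients keeps the same order. We show next that on some spaces no formulation has substantially fewer constraints. All proofs are in Appendices A and B.

## 4 LOWER BOUNDS

### 4.1 APPROXIMATE FORMULATIONS

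Our hard spaces are built from incidence structures.

**Definition 2.** *A **configuration** consists of a set $P$ of points, a set $L$ of lines, and a set $E\subseteq L\times P$ of incident pairs, called **flags**, such that two distinct lines share at most one point. A metric on $\mathcal W=P\cup L$ **realizes** the configuration with **gap** $\gamma\in(0,2]$ if:*

- *flags are at distance 1;*
- *all other line–point pairs are at distance at least $1+\gamma$;*
- *distinct points, and distinct lines, are at distance at least $\gamma$.*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let an $n$-element metric space realize a configuration of $N$ flags with gap $\gamma$. Let $K,s\ge1$, and suppose that*

$$\kappa:=Ke^{(s-1)\epsilon}\le cN/n.$$

*If $\gamma\epsilon\ge\ln n$, then every $K$-accurate formulation with stretch $s$ has size at least*

$$\frac{c\,nN}{\kappa\ln^3n}.\tag{3}$$

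*When $K=s=1$, the same bound holds for every $\epsilon>0$.*

The numerator of (3) counts one constraint for each flag and each output. The factor $\kappa$ combines the losses in cost and in privacy. When $K=1$ and $\rho=1$, it is the group size of Section 3, up to rounding.

The proof studies the slack of the flag constraints in one column of $M$. A *pencil at a point $p$* is any set $X$ of lines through $p$. A point is *covered* if it lies on a line of $X$. If the lines of $X$ produce some output with high probability, then (1) pushes that output toward the covered points much more strongly than toward the others. The next definition describes the resulting slack.

**Definition 3.** *Fix $m\ge|P|+|L|$ and $\kappa\ge1$. A nonnegative vector $\sigma\in\mathbb R^E$ is a **$\kappa$-profile** of a pencil $X$ if $\sigma(\ell,u)=g(u)-f(\ell)$ for nonnegative functions $f,g$ such that:*

- *$f\ge1$ on $X$, and $f\le\kappa/m$ on all other lines;*
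- *$g\le\kappa$ everywhere, and $g\le\kappa/m$ on uncovered points.*

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. If the cone generated by $R$ nonnegative vectors in $\mathbb R^E$ contains a $\kappa$-profile of every pencil, then*

$$|E|/\kappa\le C_0\,(R\ln^3m+m).$$

All profiles lie in a space of dimension at most $m$, so their own rank cannot prove the lemma. We first cut each generator into $O(\log^3m)$ pieces. For a random pencil at $p$, nearly all of the profile must come from pieces that are confined to a single point or to a single line through $p$. This lets us separate the profile into one part per line. After a low-dimensional correction, each part is concentrated on the flags at $p$. The corrected parts form a matrix with large trace and small typical row norm, and hence large rank.

### 4.2 THE DISTANCE LOSS

An LP built only for the distance loss may discard most of $\mathcal D_\epsilon$, so Theorem 1 does not apply to it. We show that such an LP must still be large.

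For a prime power $q$ and $\gamma\in(0,2]$, let $\mathcal W_{q,\gamma}$ consist of the points and lines of the projective plane of order $q$. It has $n=2(q^2+q+1)$ elements and $N=(q+1)n/2=\Theta(n^{3/2})$ flags. For $u\ne v$, set

$$d(u,v)=\begin{cases}1&\text{if }u,v\text{ form a flag},\\ 1+\gamma/2&\text{if both are points or both are lines},\\ 1+\gamma&\text{otherwise.}\end{cases}$$

At $\gamma=2$ this is the shortest-path metric of the incidence graph. For other $\gamma$ it is a convex combination of that metric and the uniform metric. It realizes the plane with gap $\gamma$.

**Theorem 2.** *Let $\epsilon>0$ and $\gamma\in(0,2]$. Suppose a formulation on $\mathcal W_{q,\gamma}$ has $Q\subseteq\mathcal D_\epsilon$, and that for every prior $\mu$ the set $Q$ contains a minimizer of $\sum_u\mu_u\mathcal L(M,u)$ over $\mathcal D_\epsilon$. Then its size is $\Omega(n^{5/2}/\log^3n)$, uniformly in $\epsilon$ and $\gamma$.*

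*The same bound holds if $Q$ instead contains a minimizer of $\max_u\omega_u\mathcal L(M,u)$ for every positive weight vector $\omega$. For $\gamma\le1/(3n)$, the space $\mathcal W_{q,\gamma}$ is Euclidean.*

At $\gamma=2$, Proposition 1 with $s=1$ shows that the exponent $5/2$ is exact. The proof of the theorem constructs, for each pencil and each of many outputs, a prior that forces the corresponding profile to appear.

## 5 CONSEQUENCES FOR SPECIFIC SPACES

**Projective Planes.** On the incidence graph, the upper and lower bounds meet.

**Corollary 1.** *Consider $\mathcal W_{q,2}$, and let $s\ge1$.*

*(i) If $\epsilon\ge\frac12\ln n$, the minimum size of a 1-accurate formulation with stretch $s$ is within a factor $O(\log^3n)$ of $n^2+n^{5/2}e^{-(s-1)\epsilon}$.*

*(ii) If $\epsilon=\frac12\ln n$ and a $K$-accurate formulation with stretch $s$ has size at most $n^2r$, where $r\ge1$, then $rK=\Omega(n^{1-s/2}/\log^3n)$.*

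Part (ii) applies to every LP of the size targeted by Imola et al., whichever equalities it uses. With constant $r$ and no loss in privacy, some cost is off by a factor of nearly $\sqrt n$.

The budget $\frac12\ln n$ is an intermediate one for this space. The weights $e^{-\epsilon d(u,\cdot)}$ put constant total mass on each of the distances $0,1,2,3$. Table 1 summarizes this case.

| 1-accurate formulation with stretch $s$ | Number of inequalities |
|---|---|
| Best spanner LP | $\Theta(n^{5/2})$ |
| Grouped LP (Proposition 1) | $O(n^{3-s/2})$ |
| Any formulation (Corollary 1) | $\Omega(n^{3-s/2}/\log^3n)$ |

Table 1: LP sizes on $\mathcal W_{q,2}$ for $\epsilon=\frac12\ln n$ and $1\le s\le2$. A spanner must keep every flag, because any other path between its endpoints has length at least 3.

**Fixed Dimension.** The Euclidean spaces in Theorem 2 are high-dimensional, but a superquadratic bound persists in constant dimension.

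**Corollary 2.** *For infinitely many $n$ there is an $n$-element subset of Euclidean $\mathbb R^6$ on which, for every $\epsilon>0$, every formulation with $Q=\mathcal D_\epsilon$ has size $\Omega(n^{7/3}/\log^3n)$.*

In fixed dimension, spanners with $O(n)$ edges exist for every fixed stretch $s>1$ [Narasimhan and Smid, 2007], and they give LPs of size $O(n^2)$. Exactness is therefore polynomially more expensive than any fixed stretch.

## 6 CONCLUSION

No choice of equalities or auxiliary variables gives an essentially lossless LP of nearly quadratic size for all metric spaces. On projective planes with $\epsilon\ge\frac12\ln n$, adding constraints in groups is an optimal use of extra privacy budget, up to logarithmic factors.

Three questions remain open. The worst-case size of an exact formulation lies between about $n^{2.5}$ and $n^3$, and we do not close this gap. Our bound for approximate optimality uses general costs, so a constant-factor approximation for the distance loss alone may be cheaper. Finally, our model does not cover nonlinear processing of the LP solution.

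## A THE BOUND FOR ONE COLUMN

*Proof of Lemma 1.* Let $N=|E|\le m^2$. By taking $C_0$ large, we may assume that $m$ exceeds any given constant, that $N\geq 1$, and that $R\le N$. Set

$$t=\lceil40\ln m\rceil,\qquad h=\lceil t^2\ln m\rceil=O(\ln^3m).$$

We write $u\in\ell$ when $(\ell,u)$ is a flag, and we also use $\ell$ for its set of points. For a nonnegative $v\in\mathbb R^E$ and $U\subseteq P$, let $v|_U$ keep the entries of all flags whose point is in $U$ and set the other entries to zero. The *mass of $v$ on $U$* is $\|v|_U\|_1$.

**Step 1: Cutting the generators.** For each generator $v$, start with the remainder $\bar v=v$. Repeat the following $h$ times, or until $\bar v=0$.

1. If some point $u$ carries at least a $1/t^2$ fraction of the mass of $\bar v$, cut off the piece $\bar v|_{\{u\}}$.
2. Otherwise, if some line $\ell$ carries at least a $1/t$ fraction, cut off $\bar v|_\ell$.
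3. Otherwise, cut off all of $\bar v$.

This produces at most $Rh$ pieces in total. The final remainder of $v$ has mass at most $(1-t^{-2})^h\|v\|_1\le\|v\|_1/m$.

Call a piece *aligned with $p$* if all its mass is on a single point, or on a single line through $p$. We claim that if a piece is not aligned with $p$, then $p$ and each line through $p$ carry at most a $1/t$ fraction of its mass.

For a piece from rule 3, this holds because rules 1 and 2 did not apply. Any other non-aligned piece was cut by rule 2 along a line $\ell_0$ that misses $p$. Each point carries less than a $t^{-2}/t^{-1}=1/t$ fraction of this piece, and each line through $p$ meets $\ell_0$ in at most one point. This proves the claim.

**Step 2: Choosing the pencils.** Fix $p$. Form $X$ by including each line through $p$ independently with probability $1/2$.

Consider a piece that is not aligned with $p$, and let $\alpha_\ell$ be the fraction of its mass on $\ell\setminus\{p\}$. For lines through $p$ these sets are disjoint. Hence $\sum_{\ell\ni p}\alpha_\ell\le1$ and $\sum_{\ell\ni p}\alpha_\ell^2\le1/t$. By Hoeffding's inequality,

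$$\Pr\Big[\sum_{\ell\in X}\alpha_\ell>\tfrac34\Big]\le e^{-t/8}\le m^{-5}.$$

Outside this event, the covered points carry at most a fraction $3/4+1/t\le4/5$ of the piece.

For large $m$ we have $Rh\,m^{-5}<1/2$. Also, $|X|\ge\deg(p)/2$ with probability at least $1/2$, where $\deg(p)$ is the number of lines through $p$. We can therefore fix a pencil $X_p$ with $|X_p|\ge\deg(p)/2$ such that every piece not aligned with $p$ has at least a fifth of its mass on uncovered points.

**Step 3: Separating the lines.** Let $\sigma_p$ be a $\kappa$-profile of $X_p$ in the cone, with functions $f_p$ and $g_p$. Write it as a nonnegative combination of the generators, and expand each generator into its pieces and its final remainder. Let $\xi_p\ge0$ be the total contribution of the non-aligned pieces and the remainders.

The mass of $\sigma_p$ on uncovered points is at most $N\kappa/m$. By Step 2, the non-aligned pieces contribute mass at most $5N\kappa/m$. The remainders contribute at most $\|\sigma_p\|_1/m\le N\kappa/m$. Thus

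$$\|\xi_p\|_1\le6N\kappa/m.\tag{4}$$

For $\ell\in X_p$, let $\tau_{p,\ell}$ be the total contribution of the aligned pieces that have positive mass on $\ell\setminus\{p\}$. Two points share at most one line, so each such piece has all its mass on $\ell$. In particular, no piece contributes to two of the vectors $\tau_{p,\ell}$.

Let $\mathbf a_\ell$ be the indicator vector of the flags whose line is $\ell$, and let $\mathbf b_u$ be that of the flags whose point is $u$. Define

$$w_{p,\ell}=\tau_{p,\ell}+f_p(\ell)\,\mathbf a_\ell-\sum_{u\in\ell\setminus\{p\}}g_p(u)\,\mathbf b_u.$$

Over all $p$ and $\ell\in X_p$, these vectors lie in the span of the pieces and the indicator vectors. That span has dimension at most $Rh+m$.

On flags whose point is in $\ell\setminus\{p\}$, we have $\tau_{p,\ell}=\sigma_p-\xi_p$. Therefore

$$w_{p,\ell}(\ell',u)=\begin{cases}0&u\notin\ell,\\ -\xi_p(\ell',u)-f_p(\ell')\,\mathbf 1[\ell'\ne\ell]&u\in\ell\setminus\{p\},\\ \tau_{p,\ell}(\ell',p)+f_p(\ell)\,\mathbf 1[\ell'=\ell]&u=p.\end{cases}\tag{5}$$

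In the second case, a line $\ell'\ne\ell$ through $u$ cannot contain $p$, so $f_p(\ell')\le\kappa/m$. For fixed $p$, each flag falls under this case for at most one $\ell\in X_p$.

In the third case the entries are nonnegative. Their sum over $\ell\in X_p$ is at most $\sigma_p(\ell',p)+f_p(\ell')=g_p(p)\le\kappa$. Combining these bounds with (4),

$$\sum_{p\in P}\sum_{\ell\in X_p}\|w_{p,\ell}\|_1\le\sum_{p\in P}\Big(\kappa\deg(p)+\frac{7N\kappa}{m}\Big)\le8N\kappa.\tag{6}$$

**Step 4: Bounding the rank.** The set $I=\{(\ell,p):\ell\in X_p\}$ contains at least $N/2$ flags. By (6), at most $N/4$ of them have $\|w_{p,\ell}\|_1>32\kappa$. Let $I'$ consist of the others. Let $W$ be the $I'\times I'$ matrix whose row $(\ell,p)$ is $w_{p,\ell}$ restricted to $I'$.

By (5), the diagonal entry in row $(\ell,p)$ is at least $f_p(\ell)\ge1$. Hence $\operatorname{tr}W\ge N/4$. Every row has $\ell_1$ norm at most $32\kappa$, so every complex eigenvalue has modulus at most $32\kappa$. The number of nonzero eigenvalues, counted with multiplicity, is at most the rank. It follows that

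$$\frac{N}{128\kappa}\le\operatorname{rank}W\le Rh+m.\qquad\square$$

## B REMAINING PROOFS

*Proof of Proposition 1.* Each constraint (2) is a nonnegative combination of constraints (1). So $Q\supseteq\mathcal D_\epsilon$, and the LP is 1-accurate.

Conversely, (2) and nonnegativity give, for each edge $uv$ in either direction,

$$M_{uw}\le b\,e^{\epsilon d(u,v)}M_{vw}\le e^{s\epsilon d(u,v)}M_{vw}.$$

Multiplying along a shortest path shows that the stretch is $s$.

There are $n^2$ sign constraints and at most $n(n+2e_H/b)$ constraints (2). Finally, $b\ge\frac12e^{(s-1)\epsilon\rho}$. $\square$

The lower bounds use three more lemmas. The first turns accuracy into an entrywise statement.

**Lemma 2.** *If a formulation is $K$-accurate, then for every $M\in\mathcal D_\epsilon$ there is $M'\in Q$ with $M'\le KM$ entrywise.*

*Proof.* Otherwise $KM$ lies outside the polyhedron $Q+\mathbb R_+^{n\times n}$. Some $C$ then makes $\langle C,KM\rangle$ strictly smaller than the infimum of $\langle C,\cdot\rangle$ over this polyhedron. The infimum is finite, so $C\ge0$. This contradicts $K$-accuracy. $\square$

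The second shows that different outputs cannot share inequalities.

**Lemma 3.** *Consider a formulation of size $R$ and a finite set $Z$. For each $z\in Z$, let $\sigma^z$ be a vector-valued affine map that is nonnegative on $Q$. Let $Q_z\subseteq Q$ be a set on which $\sigma^{z'}$ vanishes for all $z'\ne z$. Then each $\sigma^z(Q_z)$ lies in a cone generated by $R_z$ nonnegative vectors, where $\sum_zR_z\le R+1$.*

*Proof.* Let $\eta_1(y),\dots,\eta_R(y)\ge0$ be the slacks of the inequalities describing $F$, and let $\eta_0=1$. By the affine form of Farkas' lemma, an affine function that is nonnegative on $F$ agrees on $F$ with a nonnegative combination of $\eta_0,\dots,\eta_R$. So there are vectors $v^z_k\ge0$ with

$$\sigma^z(M(y))=\sum_{k=0}^R\eta_k(y)\,v_k^z\qquad\forall y\in F.$$

Assign $k$ to $z$ if $v_k^z\ne0$ and $\eta_k(y)>0$ for some $y\in F$ with $M(y)\in Q_z$. The vectors $v_k^z$ with $k$ assigned to $z$ generate a cone containing $\sigma^z(Q_z)$.

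If $k$ is assigned to $z$ through $y$, then $\sigma^{z'}(M(y))=0$ forces $v_k^{z'}=0$ for every $z'\ne z$. Hence each $k$ is assigned at most once. $\square$

The third supplies the test mechanisms. Let the metric realize a configuration with gap $\gamma$ and at least one flag. Put $\lambda=e^\epsilon$, $\theta=e^{-\gamma\epsilon}$ and $\beta=e^{-\rho\epsilon}$. For any $X\subseteq L$, define

$$x^X_v=\frac1{1+\beta}\cdot\begin{cases}1&v\in X,\\ \theta&v\in L\setminus X,\\ 1/\lambda&v\text{ a covered point},\\ \theta/\lambda&v\text{ an uncovered point}.\end{cases}$$

On each flag this gives

$$\lambda x_u^X-x_\ell^X=\frac{1-\theta}{1+\beta}\big(\mathbf 1[u\text{ covered}]-\mathbf 1[\ell\in X]\big).\tag{7}$$

For a pencil $X$, this is a positive multiple of a 1-profile.

For distinct $z,o\in\mathcal W$, let $M^{z,o,X}$ have column $z$ equal to $x^X$, column $o$ equal to $1-x^X$, and all other columns zero.

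**Lemma 4.** *$M^{z,o,X}\in\mathcal D_\epsilon$.*

*Proof.* Write $x=x^X$. Between two points or two lines, the entries of $x$ differ by a factor of at most $1/\theta=e^{\gamma\epsilon}$. Between a line and a point they differ by a factor of at most $\lambda$, because $\gamma\le2$, with one exception. A line of $X$ and an uncovered point have ratio $e^{(1+\gamma)\epsilon}$, and such a pair is not a flag. Thus $x$ satisfies (1).

For the column $1-x$, take distinct $u,v$ with $x_u\ge x_v$. If $x_u+x_v\le1$, then $x_v(1-x_v)\le x_u(1-x_u)$, so

$$\frac{1-x_v}{1-x_u}\le\frac{x_u}{x_v}\le e^{\epsilon d(u,v)}.$$

Now suppose $x_u+x_v>1$. Since $x\le1/(1+\beta)$, both $1-x_u$ and $1-x_v$ lie in $[\frac{\beta}{1+\beta},\frac1{1+\beta}]$. Their ratio is then at most $1/\beta\le e^{\epsilon d(u,v)}$. $\square$

*Proof of Theorem 1.* Fix $o\in\mathcal W$ and let $Z=\mathcal W\setminus\{o\}$. For $z\in Z$ and each flag $(\ell,u)$, define

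$$\sigma^z(M)(\ell,u)=e^{s\epsilon}M_{uz}-M_{\ell z}.$$

This is nonnegative on $Q$, because the stretch is $s$.

For each $z\in Z$ and each pencil $X$, Lemmas 2 and 4 give $M'\in Q$ with $0\le M'\le KM^{z,o,X}$. Let $Q_z$ collect these matrices as $X$ varies. Their columns outside $\{z,o\}$ are zero, so Lemma 3 applies. We claim that each $\sigma^z(M')$ is a positive multiple of a $2\kappa$-profile of $X$, with $m=n$.

If $K=s=1$, then $M'=M^{z,o,X}$, because the rows of $M'$ sum to at least 1. The claim follows from (7).

Suppose instead that $\gamma\epsilon\ge\ln n$, so that $\theta\le1/n$. Since $\rho\ge\min(\gamma,1)\ge\gamma/2$, we also have $\beta\le n^{-1/2}$. The incidence graph has no 4-cycle, so $N\le n^{3/2}$ by the Kővári–Sós–Turán bound. Taking $c\le1/2$, we get $K\beta\le\kappa\beta\le1/2$.

Set $f(\ell)=2M'_{\ell z}$ and $g(u)=2e^{s\epsilon}M'_{uz}$. Then:

- for $\ell\in X$, $\;f(\ell)\ge2(1-M'_{\ell o})\ge2(1-K\beta)\ge1$;
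- for $\ell\notin X$, $\;f(\ell)\le2K\theta\le2\kappa/n$;
- for every point $u$, $\;g(u)\le2Ke^{s\epsilon}/\lambda=2\kappa$;
- for uncovered $u$, $\;g(u)\le2\kappa\theta\le2\kappa/n$.

So $2\sigma^z(M')$ is a $2\kappa$-profile, and the claim holds.

Lemma 1 now gives $N/(2\kappa)\le C_0(R_z\ln^3n+n)$ for each $z$. If $c\le1/(4C_0)$, then $C_0n\le N/(4\kappa)$. Summing over $Z$,

$$R+1\ge\sum_{z\in Z}R_z\ge\frac{(n-1)N}{4C_0\kappa\ln^3n}.$$

The hypothesis $1\le\kappa\le cN/n$ forces $n\ge4$. Each $R_z$ is a positive integer, so $R\ge1$ and $R\ge(R+1)/2$. Decreasing $c$ once more gives (3). $\square$

*Proof of Theorem 2.* Here $\rho=1$, so $\beta=1/\lambda$. For each line $z$, choose a point $o=o(z)$ on $z$. Let $P_z$ be the points not on $z$, and let $L_z$ be the lines not through $o$. They form a configuration with $q^2$ points, $q^2$ lines and $q^3$ flags.

Fix a pencil $X\subseteq L_z$ at a point $p\in P_z$, and put $x=x^{X\cup\{z\}}$. A point of $P_z$ is covered by $X\cup\{z\}$ exactly when it is covered by $X$. We construct a prior under which every optimal mechanism uses only the outputs $z$ and $o$, and has column $z$ equal to $x$ on $P_z\cup L_z$.

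**The tight constraints.** Let $G$ be the bipartite graph between $L_z\cup\{z\}$ and $P_z$ whose edges are the pairs with $x_\ell=e^{\epsilon d(\ell,u)}x_u$. The following observations show that $G$ is connected.

- The line $op$ has $q-1\ge1$ points other than $o$ and $p$. They lie in $P_z$ and are uncovered.
- Each uncovered point is adjacent to $z$ and to every line of $X$.
- Each covered point of $P_z$ is adjacent to a line of $X$ through it.
- Each $\ell\in L_z\setminus X$ is adjacent to every uncovered point on it, and it has such a point. If $p\in\ell$, take any other point of $\ell$ in $P_z$. Otherwise take the intersection of $\ell$ with $op$.

**The prior.** For $T>0$ and $x'\in\mathbb R^{\mathcal W}$, let

$$\Phi(x')=T\big(\lambda x'_o-x'_z\big)+T\big(\lambda(1-x'_z)-(1-x'_o)\big)+\sum_{(\ell,u)\in G}\big(e^{\epsilon d(\ell,u)}x'_u-x'_\ell\big).\tag{8}$$

Let $\phi_v$ be the coefficient of $x'_v$ in (8). It is positive on $P_z\cup\{o\}$, negative on $L_z\cup\{z\}$, and zero elsewhere.

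The difference $\Delta_v=d(v,z)-d(v,o)$ has the same signs on these two sets. It equals $1$ at $o$, $\gamma/2$ on $P_z$, $-1$ at $z$, and $-\gamma/2$ on $L_z$. Set $\mu_v=\phi_v/\Delta_v$ on these elements, and $\mu_v=0$ elsewhere. Up to normalization, $\mu$ is a prior. We have $\mu_o=T(\lambda+1)$, while $\mu_v$ does not depend on $T$ for $v\notin\{z,o\}$.

**Only two outputs are used.** Suppose $M\in\mathcal D_\epsilon$ has a nonzero column $w\notin\{z,o\}$. By (1), $M_{ow}>0$ and $M_{vw}\le e^{3\epsilon}M_{ow}$ for all $v$.

Replacing the output $w$ by $o$ preserves privacy. Since $d(o,w)\ge1$ and $d(z,w)\ge1=d(z,o)$, it changes the objective by

$$\sum_v\mu_vM_{vw}\big(d(v,o)-d(v,w)\big)\le M_{ow}\Big(-\mu_o+3e^{3\epsilon}\sum_{v\ne z,o}\mu_v\Big).$$

Choose $T$ large enough to make the last factor negative. Then every optimal mechanism uses only the outputs $z$ and $o$.

**The column is determined.** If such a mechanism has column $z$ equal to $x'$, its objective is

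$$\sum_v\mu_vd(v,o)+\sum_v\mu_v\Delta_vx'_v,$$

which is $\Phi(x')$ plus a constant. By (1), each summand of (8) is nonnegative. All of them vanish at $x$, which is feasible by Lemma 4. Hence all of them vanish at every optimum.

The first two summands give $x'_z=\lambda/(1+\lambda)=x_z$. Since $G$ is connected, the others give $x'=x$ on $P_z\cup L_z$.

**Counting.** Let $Z$ be the set of all $n/2$ lines. Define $\sigma^z(M)(\ell,u)=\lambda M_{uz}-M_{\ell z}$ on the flags of $(P_z,L_z)$. Let $Q_z$ contain one optimal mechanism from $Q$ for each prior constructed for $z$.

Since $o(z)$ is a point, these mechanisms vanish in every column $z'\in Z\setminus\{z\}$. By (7), $\sigma^z(Q_z)$ contains a positive multiple of a 1-profile of every pencil of $(P_z,L_z)$. Lemmas 1 and 3, with $m=n$, give

$$R+1\ge\frac n2\cdot\frac{q^3/C_0-n}{\ln^3n}=\Omega\big(n^{5/2}/\log^3n\big).$$

**Weighted worst-case loss.** The mechanism $M^*=M^{z,o,X\cup\{z\}}$ is optimal for $\mu$, and it has positive loss at every input. Take $\omega_u=1/\mathcal L(M^*,u)$. Any minimizer of $\max_u\omega_u\mathcal L(M,u)$ has loss at most that of $M^*$ at every input. It is therefore optimal for $\mu$, and the same count applies.

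**Euclidean embedding.** If $\gamma\le1/(3n)$, then $0\le d(u,v)^2-1\le3\gamma$ for $u\ne v$. For every vector $a$ with $\sum_ua_u=0$,

$$\sum_{u,v}a_ua_vd(u,v)^2\le-\|a\|_2^2+3\gamma\|a\|_1^2\le(3\gamma n-1)\|a\|_2^2\le0.$$

By Schoenberg's criterion, this condition is equivalent to isometric embeddability in Euclidean space. $\square$

*Proof of Corollary 1.* For (i), the upper bound is Proposition 1 applied to the incidence graph. If $e^{(s-1)\epsilon}\le cN/n$, the lower bound is Theorem 1 with $\gamma=2$.

Otherwise the stated quantity is $\Theta(n^2)$, and we count dimensions. By Lemma 2 and the row-sum condition, $Q\supseteq\mathcal D_\epsilon$. The latter has dimension $n(n-1)$, since the uniform mechanism is positive and satisfies (1) strictly for $u\ne v$. The entries of $M(y)$ are nonnegative on $F$, so by Farkas' lemma they are affine functions of the $R$ slacks. Hence $R\ge\dim Q\ge n(n-1)$.

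For (ii), we have $\kappa=Kn^{(s-1)/2}$. If $\kappa\le cN/n$, apply Theorem 1. Otherwise $K=\Omega(n^{1-s/2})$ already. $\square$

*Proof of Corollary 2.* We use the standard grid example for point–line incidences. Take the points of $[k]\times[2k^2]$, and the lines with slope $a\in[k]$ and intercept $a'\in[k^2]$. Each line contains $k$ of the points, so $n=3k^3$ and $N=k^4$.

For a point $u=(u_1,u_2)$, let $\hat u$ be the unit vector along $(u_1,u_2,1)$. For a line $\ell$, let $\hat\ell$ be the unit vector along $(a,-1,a')$. Incidence means $\langle\hat\ell,\hat u\rangle=0$. Map

$$u\mapsto\hat u\hat u^{\mathsf T}/\sqrt2,\qquad\ell\mapsto-\hat\ell\hat\ell^{\mathsf T}/\sqrt2$$

into the six-dimensional space of symmetric $3\times3$ matrices with the Frobenius norm.

The images are distinct, and $d(\ell,u)^2=1+\langle\hat\ell,\hat u\rangle^2$. The image set is finite, so it realizes the configuration with some positive gap. For large $k$ we have $cN/n\ge1$, and Theorem 1 with $K=s=1$ gives size $\Omega(n^{7/3}/\log^3n)$. $\square$
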